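# Sampling the Gaussian and Laplace Mechanisms in the Sliding Window Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who stores the last $W$ updates of a stream can release their heavy hitters privately by the textbook method: count exactly, add independent noise, and threshold. A small-space algorithm cannot count exactly, and its error typically depends on the order of the updates and on expired data. Blocki, Lee, Mukherjee and Zhou hide this error by making it much smaller than the noise.

We ask whether the error can instead *be* the noise. We give a sliding window algorithm for $L_2$-heavy hitters with threshold $\alpha$ whose output is within total variation distance $1/\mathrm{poly}(m)$ of a thresholded Gaussian mechanism run on the exact window. It uses $O(\alpha^{-2}\log^5 m)$ bits on streams of length $m$ and takes no privacy parameter $\varepsilon$.

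We also determine, up to logarithmic factors, the space needed to sample the entire histogram with Gaussian or Laplace noise of scale $\sigma$. It is $L_2^2/\sigma^2$ with a random oracle and $L_1/\sigma$ without one. The main tool is a decoder, built from harmonic functions, that turns a short linear sketch of $x$ into a sample of $x+\mathcal N(0,I)$.

## 1 Introduction

The Gaussian and Laplace mechanisms are the basic tools of differential privacy [DMNS06]. Their error has a known distribution that does not depend on the data. Hence their privacy can be computed for any notion of neighboring inputs, and an analyst can account for the noise exactly.

**Definition 1.1 (Differential privacy).** Distributions $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. An algorithm is *$(\varepsilon,\delta)$-differentially private* if its outputs are $(\varepsilon,\delta)$-indistinguishable on any two streams that differ in one update.

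**The sliding window model.** Updates $u_1,\dots,u_t\in[n]$ arrive one at a time, and $m$ is a known upper bound on $t$ and $n$. A query $W$ selects the window $[w,t]$, where $w=t-W+1$. The vector $f\in\mathbb R^n$ counts the occurrences of each item in the window. We write $L_p(f)=\|f\|_p$, so $L_1(f)=W$ and $L_2(f)\ge\sqrt W$. Item $i$ is an *$L_2$-heavy hitter* if $f_i\ge\alpha L_2(f)$.

Computing even one coordinate of $f$ exactly takes $\Omega(W)$ bits [DGIM02], so a small-space algorithm cannot execute either mechanism. Blocki, Lee, Mukherjee and Zhou [BLMZ23] observed that the usual substitutes, smooth histograms and approximate counters, have large sensitivity. They obtained private $L_2$-heavy hitters by running these subroutines accurately enough for noise proportional to $L_2(f)$ to mask the error. However, the lower bound for exact counts says nothing about noisy counts.

> *Can a small-space sliding window algorithm have the same output distribution as a curator who stores the window and adds noise to the exact counts?*

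### 1.1 Our Contributions

We show that it can. Our reference mechanism $\mathsf{Ideal}$ (Algorithm 2) sees only $f$. It draws an estimate $\widehat L$ whose distribution depends only on $L_2(f)$, adds independent Gaussian noise proportional to $\widehat L$ to all $n$ exact counts, and reports those above $\frac34\alpha\widehat L$.

**Theorem 1.2.** *For every constant $c>0$ there is a constant $C$ such that, for every $\alpha\in[1/m,1)$, there is a sliding window algorithm with the following guarantees.*

1. *(Simulation) Its output is within total variation distance $m^{-c}$ of $\mathsf{Ideal}(f)$.*
2. *(Privacy) For every $\varepsilon\in(0,1]$, its outputs are $(\varepsilon,m^{-c})$-indistinguishable on any two inputs with $\|f-f'\|_2\le\frac{\alpha\varepsilon}{C\log m}L_2(f)$. In particular, it is $(\varepsilon,m^{-c})$-differentially private when $\frac{2C\log m}{\alpha\sqrt W}\le\varepsilon\le1$.*
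3. *(Heavy hitters) With probability $1-m^{-c}$, it reports every $i$ with $f_i\ge\alpha L_2(f)$ and no $i$ with $f_i\le\frac\alpha2L_2(f)$, and all reported frequencies have error at most $\frac\alpha4L_2(f)$.*
4. *(Complexity) It uses $O(\alpha^{-2}\log^5m)$ bits, including all stored randomness.*

For comparison, the analysis of [BLMZ23] gives $O(\alpha^{-6}\varepsilon^{-4}\log^7m)$ bits for $\varepsilon>\frac{1000\log m}{\alpha^3\sqrt W}$, and a variant reduces the dependence on $\alpha$ to $\alpha^{-4}$.

Simulation gives more than differential privacy. Permuting the window, or rewriting all expired updates, changes our output distribution by at most $2m^{-c}$. Moreover, item 2 measures changes in $L_2$, so it protects a user who contributes $\Omega(\alpha^2\varepsilon^2W/\log^2m)$ distinct items.

Next we remove the threshold. The *noisy histogram of scale $\sigma$* is $f+\xi$, where the coordinates of $\xi$ are independent and are either all $\mathcal N(0,\sigma^2)$ or all $\mathsf{Lap}(\sigma)$. A *random oracle* is a read-only random string that is not charged to the space.

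**Theorem 1.3.** *Let $c>0$ be a constant and $1\le\sigma\le B\le m$. There is a sliding window algorithm with a random oracle such that:*

1. *(Simulation) Whenever $L_2(f)\le B$, its output is within total variation distance $m^{-c}$ of the noisy histogram of scale $\sigma$.*
2. *(Complexity) It uses $O(\frac{B^2}{\sigma^2}\log^4m)$ bits for Gaussian noise and $O(\frac{B^2}{\sigma^2}\log^6m)$ bits for Laplace noise.*

The ratio $B^2/\sigma^2$, the nonzero distance and the oracle are all needed in general.

**Theorem 1.4.** *Let $n=2W$ and $1\le\sigma\le c_0\sqrt W$ for a small constant $c_0$. Suppose an $S$-bit algorithm samples either noisy histogram within distance $\delta\le1/20$ whenever $L_2(f)=\sqrt W$. Then:*

1. *$S=\Omega(W/\sigma^2)$, even with a random oracle.*
2. *$S=\Omega(W/\sigma)$ if $\delta=0$, even with a random oracle.*
3. *$S=\Omega(W/\sigma)$ without a random oracle.*

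Appendix A matches item 3 up to logarithmic factors. Thus for $B=\sqrt W$ and $\sigma=\alpha\sqrt W$, the full histogram costs $\widetilde\Theta(\alpha^{-2})$ bits with an oracle and $\widetilde\Theta(\sqrt W/\alpha)$ bits without one.

Like the main theorem of [BLMZ23], our results concern a single release. We do not optimize running time or logarithmic factors. We leave open a Laplace version of Theorem 1.2 without an oracle.

### 1.2 Related Work

**Private streaming algorithms.** Without privacy, sliding window $L_2$-heavy hitters take about $\alpha^{-2}\log^2m$ bits [BGO14, BGL+18, FSW25]. Private algorithms commonly either mask the approximation error [BGMZ23, BLMZ23] or add noise to the counters of a sketch [PT22, EMM+23]. A recent black-box framework handles continual release [GTZ26]. In these approaches the output retains a data-dependent approximation error.

**Private approximations.** Feigenbaum et al. [FIM+06] required that an approximation reveal nothing beyond the exact answer. Indyk and Woodruff [IW06] achieved this for the $L_2$ norm, and Strauss and Zheng [SZ06] for heavy hitters. The latter is the closest precedent for item 1 of Theorem 1.2. It is a two-party protocol that returns to the inputs to read the exact values of its candidates, which a one-pass algorithm cannot do.

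**Channel simulation.** Compression with a prescribed error distribution is well studied when the encoder holds its whole input. The rate is the mutual information with shared randomness [BSST02] and Wyner's common information without it [Wyn75, Cuf13]. Theorem 1.4 is a one-shot instance of this gap. Federated learning already uses compression error as privacy noise [HLLD24, LCÖL24]. Those encoders work coordinate by coordinate or see the whole vector. Ours must work in one pass, in space far below the dimension, before the window is known.

### 1.3 Overview of Our Techniques

Masking cannot give simulation. To vanish in total variation, the error would have to be polynomially smaller than the noise, which amounts to exact counting.

**Decoding a Gaussian sketch.** Let $G$ be a Gaussian matrix, and suppose we store $y=Gx$. For a fixed unit vector $\theta$, the vector $G^\top\theta$ is pure noise. To shift its mean to $x$, we must reweight it by $e^{\langle\theta,y\rangle-\|x\|^2/2}$, but we do not know $\|x\|$. For a unit vector $\omega\perp\theta$, however, $\cos\langle\omega,y\rangle$ is an independent unbiased estimate of $e^{-\|x\|^2/2}$.

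Normalizing the resulting weights would ordinarily destroy unbiasedness. Here no normalization is needed, because $e^{\langle\theta,y\rangle}\cos\langle\omega,y\rangle$ is harmonic in $y$. Averaging over $\omega$ makes the weights positive with high probability. Nearly positive signed kernels are also used in reductions between statistical models [LBP24].

**Timestamps that do not affect the output.** We sketch the counts of all dyadic intervals and so sample the whole binary tree mechanism [DNPR10, CSS11]. A sketch started at any earlier time then gives essentially the same distribution for the window, provided its input has small enough norm. The smooth histogram serves only to find such a time, so its sensitivity is irrelevant.

**Laplace noise.** A Laplace variable is a Gaussian with exponentially distributed variance. An item with tiny variance needs more precision than the sketch can afford. We track such items explicitly and generate their noise by dithering. The choice between the two methods depends on the variance, but it is a stopping time, and this preserves the distribution.

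### 1.4 Paper Organization

Section 2 collects the tools we use. Section 3 samples the Gaussian mechanism, and Section 4 proves Theorem 1.2. Section 5 handles Laplace noise, and Section 6 proves the lower bounds.

## 2 Preliminaries

Streams are fixed in advance, and $m$ is sufficiently large. Space is the worst-case number of bits kept between updates. Fresh coins and computation on real numbers are free, in both the upper and the lower bounds.

A quantity is *negligible* if it can be made at most $m^{-c'}$, for any constant $c'$, by enlarging the constants in the algorithm. An event holds *with high probability* if it fails with negligible probability. We write $X\approx Y$ if the total variation distance between $X$ and $Y$ is negligible. Unmarked norms are Euclidean.

### 2.1 Differential Privacy

**Fact 2.1.**

1. *If $\Pr_P[\ln\frac{dP}{dQ}>\varepsilon]\le\delta$, then $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$.*
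2. *The distance between $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ is at most $\|x-x'\|/\sigma$.*
3. *$\Pr[\|\mathcal N(0,I_k)\|>2\sqrt k]\le e^{-k/2}$.*

### 2.2 Heavy Hitters and Sliding Windows

**Theorem 2.2 (CountSketch [CCF04]).** *Using $O(q\log^2m)$ bits, one can with high probability estimate, at all times, every coordinate of the current frequency vector $x$ within $\|x_{-q}\|/\sqrt q$. Here $x_{-q}$ omits the $q$ largest coordinates.*

**Theorem 2.3 (Smooth histogram [BO07]).** *There is an $O(\log^3m)$-bit algorithm that keeps $O(\log m)$ timestamps, each created at the time it denotes. On query $W$ it returns a timestamp $t_0$ and a number $\Lambda$. With high probability, $t_0\le w$, the frequency vector $F$ of $[t_0,t]$ satisfies $\|F\|\le2\|f\|$, and $\|f\|/4\le\Lambda\le\|f\|/2$.*

We may therefore attach a streaming algorithm to each timestamp. Its coins are always independent of those of the histogram.

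### 2.3 Pseudorandomness

Nisan's generator [Nis92] produces $\mathrm{poly}(m)$ blocks of $b\ge\log m$ bits from a seed of $O(b\log m)$ bits. For any constant $C$, it fools read-once programs with $b$ bits of memory up to error $2^{-Cb}$. Summing this error over events gives the following.

**Corollary 2.4.** *Let $Y$ and $O$ be functions of the blocks such that $(Y,O)$ takes at most $2^b$ values. Suppose each event $\{Y=y,O=o\}$ is recognized by a read-once program with $b$ bits of memory. Then using the generator changes the distribution of $O$ negligibly.*

## 3 Sampling the Gaussian Mechanism from a Sketch

Fix $d\ge16$. For $y\in\mathbb R^d$ and a unit vector $\theta$, define
$$K_y(\theta)=e^{\langle\theta,y\rangle}\,\mathbb E_\omega\cos\langle\omega,y\rangle,$$
where $\omega$ is a uniform unit vector orthogonal to $\theta$. Let $\mathcal B=\{y:\|y\|<d/2-1\}$. Let $G$ be a matrix with $d$ rows and independent $\mathcal N(0,1)$ entries.

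**Lemma 3.1 (Harmonic kernel).**

1. *For every $y$, we have $\mathbb E_\theta K_y(\theta)=1$ when $\theta$ is uniform on the sphere.*
2. *For $y\in\mathcal B$, the value $K_y(\theta)$ is positive and $\ln K_y(\theta)$ is $2$-Lipschitz in $y$.*
3. *For every $x$, $\theta$ and measurable set $T$,*
$$\mathbb E_G\left[K_{Gx}(\theta)\,\mathbf 1\{G^\top\theta\in T\}\right]=\Pr[x+\mathcal N(0,I)\in T].$$

*Proof.* (1) For orthonormal $\theta,\omega$, the function $y\mapsto e^{\langle\theta,y\rangle}\cos\langle\omega,y\rangle$ is harmonic. Its average over $(\theta,\omega)$ is harmonic and rotation invariant. By the mean value property, this average equals its value at $0$, which is $1$.

(2) Write $K_y(\theta)=e^{\langle\theta,y\rangle}\phi(\|y_\perp\|)$, where $y_\perp$ is the projection of $y$ onto $\theta^\perp$. On $\theta^\perp\cong\mathbb R^{d-1}$, each function $\cos\langle\omega,\cdot\rangle$ is the negative of its Laplacian. Hence
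$$\phi''+\tfrac{d-2}{s}\phi'+\phi=0,\qquad\phi(0)=1,\quad\phi'(0)=0.$$
Then $\psi=-\phi'/\phi$ satisfies $\psi(0)=0$ and $\psi'=1+\psi^2-\frac{d-2}s\psi$. As long as $|\psi|\le1$ we have $\phi(s)\ge e^{-s}$, so $\psi$ remains defined.

Suppose $|\psi|$ first reaches $1$ at some $s<d/2-1$. There $\psi\psi'=2\psi-\frac{d-2}s<0$, so $\psi^2$ is strictly decreasing, a contradiction. Thus $\phi$ is positive and $\ln\phi$ is $1$-Lipschitz on $[0,d/2-1)$, which gives (2).

(3) For orthonormal $\theta,\omega$, the vectors $z=G^\top\theta$ and $z'=G^\top\omega$ are independent standard Gaussians. Since $\mathbb E\cos\langle z',x\rangle=e^{-\|x\|^2/2}$, the left side equals
$$\mathbb E\left[e^{\langle z,x\rangle-\|x\|^2/2}\,\mathbf 1\{z\in T\}\right].$$
The exponential is the density of $\mathcal N(x,I)$ relative to $\mathcal N(0,I)$. ∎

For $y\in\mathcal B$, let $\mathsf{Direction}(y)$ draw $\theta$ with density $K_y$ relative to the uniform distribution. For $y\notin\mathcal B$, let it draw $\theta$ uniformly.

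**Lemma 3.2 (Decoding).** *Suppose $d\ge64\|x\|^2$. Let $\bar y$ be a function of $G$ with $\|\bar y-Gx\|\le\eta\le1$, and let $\theta\gets\mathsf{Direction}(\bar y)$. Then $G^\top\theta$ is within distance $2e^{-d/5}+2\eta$ of $x+\mathcal N(0,I)$.*

*Proof.* Let $y=Gx$, and let $\mathcal F$ be the event $\|y\|>d/4$. Since $y\sim\mathcal N(0,\|x\|^2I_d)$, Fact 2.1 gives $\Pr[\mathcal F]\le e^{-d/2}$.

Outside $\mathcal F$, both $y$ and $\bar y$ lie in $\mathcal B$, and $K_{\bar y}\ge e^{-2\eta}K_y$. At a cost of $2\eta$, we may therefore assume $\bar y=y$.

Now $\Pr[G^\top\theta\in T]$ differs from the expectation in Lemma 3.1(3), averaged over uniform $\theta$, only through $\mathcal F$. Since $|K_y(\theta)|\le e^{\langle\theta,y\rangle}$, Cauchy–Schwarz bounds the difference by
$$\Pr[\mathcal F]+\mathbb E_{G,\ \theta\text{ uniform}}\left[e^{\langle\theta,y\rangle}\mathbf 1_{\mathcal F}\right]\le e^{-d/2}+e^{\|x\|^2}e^{-d/4}\le2e^{-d/5}.\qquad∎$$

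We next handle suffixes. Let $\ell=\lceil\log_2m\rceil+1$, and consider the dyadic subintervals of $[2^{\ell-1}]$. The input is a sequence $v_{t_0},\dots,v_t\in\mathbb R^N$, where $N\le\mathrm{poly}(m)$ and all entries are $O(\log m)$-bit fixed-point numbers. Define
$$v_I=\sum_{s\in I\cap[t_0,t]}v_s,\qquad\mathcal E=\sum_{I\text{ dyadic}}\|v_I\|^2.$$
Dyadic intervals of equal length are disjoint. So if the $v_s$ are nonnegative, then
$$\mathcal E\le\ell\,\Big\|\sum_sv_s\Big\|^2.\tag{1}$$
A bar over a Gaussian matrix denotes truncation and rounding to $O(\log m)$ bits per entry. With high probability this changes each entry negligibly.

> **Algorithm 1: $\mathsf{Sampler}$**
>
> Let $G$ have $d$ rows and a column $G_{i,I}$ for each $i\in[N]$ and dyadic $I$.
>
> 1. During the stream, maintain $y=\sum_{i,I}(v_I)_i\,\bar G_{i,I}$.
> 2. On query $(w,\sigma)$, partition $[w,t]$ into a set $D$ of at most $2\ell$ dyadic intervals.
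> 3. Set $\lambda=\sigma/(2\sqrt\ell)$ and draw $\theta\gets\mathsf{Direction}(y/\lambda)$.
> 4. For each $i$, output $z_i=\lambda\sum_{I\in D}\langle\bar G_{i,I},\theta\rangle+\mathcal N(0,\sigma^2-|D|\lambda^2)$, using fresh noise.

**Lemma 3.3 (Suffix sampling).** *Apart from $\bar G$, Algorithm 1 stores $O(d\log m)$ bits. Fix $w\ge t_0$ and $\sigma\ge1/\mathrm{poly}(m)$. If $d\ge256\ell\mathcal E/\sigma^2+C\log m$ for a large constant $C$, then*
$$z\approx\sum_{s=w}^tv_s+\mathcal N(0,\sigma^2I_N).$$

*Proof.* The entries of $y$ are sums of polynomially many $O(\log m)$-bit numbers, which gives the space bound.

Let $x$ be the concatenation of the vectors $v_I/\lambda$. Then $\|x\|^2=4\ell\mathcal E/\sigma^2\le d/64$. Truncation occurs with negligible probability, and otherwise $\|y/\lambda-Gx\|$ is negligible. Lemma 3.2 gives
$$\lambda G^\top\theta\approx(v_I)_I+\mathcal N(0,\lambda^2I).$$
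Summing over $I\in D$ and adding the fresh noise proves the claim with $G$ in place of $\bar G$ in step 4. The fresh noise has variance at least $\sigma^2/2$, so this replacement has negligible effect by Fact 2.1(2). ∎

*Proof of Theorem 1.3 for Gaussian noise.* Attach a $\mathsf{Sampler}$ with $v_s=e_{u_s}$ to each timestamp of the smooth histogram, and query the one at $t_0$. Condition on a successful run of the histogram. By (1), $\mathcal E\le4\ell B^2$, so $d=O(\ell^2B^2/\sigma^2)$ suffices. There are $O(\log m)$ sketches of $O(d\log m)$ bits each. ∎

## 4 Private Heavy Hitters in the Sliding Window Model

Two tasks remain: choosing the noise scale without revealing anything beyond $f$, and removing the oracle.

Write $L=\|f\|$. Let $k$ be a large constant multiple of $\log m$, and let $p^*=\Pr[|\mathcal N(0,1)|\ge1]$. Let $\mathcal T$ be the set of powers of $1.05$ in $[1/2,m]$.

> **Algorithm 2: $\mathsf{Ideal}(f)$**
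>
> 1. Draw $a\sim\mathcal N(0,L^2I_k)$ and independent standard Brownian motions $\beta_1,\dots,\beta_k$.
> 2. Say that $\tau\in\mathcal T$ *passes* if $|a_j+\beta_j(\tau^2)|\ge\sqrt2\,\tau$ for at least $p^*k$ indices $j$. Let $\widehat L$ be the largest passing $\tau$, or $1$ if none passes.
> 3. Set $\sigma=\alpha\widehat L/\sqrt k$ and draw $z=f+\mathcal N(0,\sigma^2I_n)$.
> 4. List each $i$ with $z_i\ge\frac34\alpha\widehat L$, together with the integer nearest to $z_i$. If the list has more than $4/\alpha^2$ entries or a value above $2m$, return the empty list.

The Brownian motions ensure that the test at scale $\tau$ needs $a$ only up to Gaussian noise of scale $\tau$.

**Lemma 4.1 (Accuracy).** *With high probability, some $\tau$ passes, $0.9L\le\widehat L\le1.1L$, and $\mathsf{Ideal}(f)$ satisfies item 3 of Theorem 1.2.*

*Proof.* We have $a_j+\beta_j(\tau^2)\sim\mathcal N(0,L^2+\tau^2)$. So the event in step 2 has probability at least $p^*+\Omega(1)$ if $\tau\le L/1.05$, and at most $p^*-\Omega(1)$ if $\tau\ge1.05L$. By Hoeffding's inequality, with high probability all $\tau$ of the first kind pass and none of the second kind does. Hence $L/1.05^2\le\widehat L\le1.05L$.

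With high probability, $\|z-f\|_\infty\le\sigma\sqrt k/20\le0.055\alpha L$. The threshold lies in $[0.675\alpha L,0.825\alpha L]$, so it separates heavy items from light ones. Fewer than $4/\alpha^2$ items have $f_i>\alpha L/2$, and no value exceeds $2m$. Rounding at most doubles the error, since $f_i$ is an integer. ∎

**Lemma 4.2 (Privacy).** *Let $\varepsilon\le1$ and $\|f-f'\|=\gamma L$, where $\gamma\le\alpha\varepsilon/(Ck)$ for a large constant $C$. Then $\mathsf{Ideal}(f)$ and $\mathsf{Ideal}(f')$ are $(\varepsilon,\delta)$-indistinguishable for a negligible $\delta$.*

*Proof.* We bound the log-likelihood ratio of $(a,\widehat L,z)$ on input $f$. Let $L'=\|f'\|$, so that $|L-L'|\le\gamma L$. As in [BBDS12], the contribution of $a$ is
$$k\ln\frac{L'}L+\frac{\|a\|^2}{2L^2}\left(\frac{L^2}{L'^2}-1\right).$$
This is $O(k\gamma)$ on the high-probability event $\|a\|^2\le4kL^2$.

Given $a$, the distribution of $\widehat L$ does not depend on the input. Given $\widehat L\ge0.9L$, the contribution of $z$ is distributed as $\mathcal N(\mu^2/2,\mu^2)$, where $\mu=\gamma L/\sigma=O(\gamma\sqrt k/\alpha)$. With high probability it is at most $\mu^2/2+\mu\sqrt k=O(k\gamma/\alpha)$.

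The total is at most $\varepsilon$, so Fact 2.1(1) applies. The other direction is symmetric, since $\|f-f'\|\le2\gamma L'$. ∎

> **Algorithm 3: Private $L_2$-heavy hitters**
>
> Let $d=Ck\ell^2/\alpha^2$, and let $A$ be a $k\times n$ standard Gaussian matrix.
>
> 1. Run the smooth histogram. At each timestamp start two copies of $\mathsf{Sampler}$. The first has matrix $H$ and inputs $\bar Ae_{u_s}$. The second has matrix $G$ and inputs $e_{u_s}$. The matrices $A,H,G$ are independent and shared by all timestamps.
> 2. On query $W$, obtain $t_0$ and $\Lambda$. Query the first sampler at $t_0$ with $(w,\Lambda)$ to get $\tilde a$.
> 3. Compute $\widehat L$ as in Algorithm 2, testing only $\tau\ge\Lambda$ and using $\tilde a_j+\beta_j(\tau^2-\Lambda^2)$.
> 4. Query the second sampler at $t_0$ with $(w,\alpha\widehat L/\sqrt k)$ to get $z$. Apply step 4 of Algorithm 2.

**Lemma 4.3 (Simulation).** *With truly random matrices, the output of Algorithm 3 is within negligible distance of $\mathsf{Ideal}(f)$.*

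*Proof.* Condition on a successful run of the histogram. Let $F_I$ be the frequency vector of $I\cap[t_0,t]$. By (1), $\sum_I\|F_I\|^2\le4\ell L^2$.

By Fact 2.1(3), with high probability $\|\bar AF_I\|\le3\sqrt k\|F_I\|$ for all $I$. For such $A$, the first sampler has $\mathcal E\le36k\ell L^2$ and noise scale $\Lambda\ge L/4$. Lemma 3.3 and Fact 2.1(2) give
$$\tilde a\approx Af+\mathcal N(0,\Lambda^2I_k).$$
Since $Af\sim\mathcal N(0,L^2I_k)$, the outcomes of the tests at $\tau\ge\Lambda$ are jointly within negligible distance of those in $\mathsf{Ideal}$. By Lemma 4.1, with high probability these tests determine $\widehat L$, because $\Lambda\le L/2$.

Now condition also on $\widehat L\ge0.9L$, which is independent of $G$. The second sampler has $\ell\mathcal E/\sigma^2=O(k\ell^2/\alpha^2)$. Lemma 3.3 gives $z\approx f+\mathcal N(0,\sigma^2I_n)$. ∎

We remove the oracle using Indyk's reordering argument [Ind06]. The decoder reads the matrix a second time, which we handle by guessing the sketch.

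**Lemma 4.4 (Removing the oracle).** *The three matrices can be generated from $O(d\log^2m)$ bits while changing the output distribution negligibly.*

*Proof.* Up to negligible distance, each rounded column can be sampled from $b=O(d\log m)$ uniform bits. We replace one matrix at a time using Corollary 2.4. In each step we fix the stream, the query and all other coins, including those used at query time. We take $Y$ to be the final sketch at $t_0$ of the sampler that uses the matrix.

*The matrix $G$.* Order the columns by $i$, and let $O$ be the output list. A guess $Y=y$ determines $\theta$. The program keeps the partial sketch, the sum $\sum_{I\in D}\bar G_{i,I}$ for the current $i$, and the list so far or an overflow flag. At the end it checks both guesses.

*The matrix $H$.* Order the columns by $j\in[k]$, and let $O=\widehat L$. The program is the same, except that it keeps one counter for each $\tau\in\mathcal T$ in place of the list.

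*The matrix $A$.* The sketch $Y$ is a sum of one term per column of $\bar A$, and it determines $O=\widehat L$. The program keeps the partial sum.

Each program uses $O(d\log m)$ bits. In the last two cases, $\widehat L$ and the fixed coins determine the output. ∎

*Proof of Theorem 1.2.* Lemmas 4.3 and 4.4 give item 1. Lemmas 4.1 and 4.2 then give items 3 and 2, since passing to a distribution at distance $\eta$ adds at most $(1+e^\varepsilon)\eta$ to $\delta$. For neighboring streams, $\|f-f'\|\le\sqrt2$ and $L\ge\sqrt W$. The sketches and seeds occupy $O(d\log^2m)=O(\alpha^{-2}\log^5m)$ bits. ∎

## 5 Sampling the Laplace Mechanism

Let $V_1,\dots,V_n$ be independent exponential variables with mean $2\sigma^2$. Then $\mathcal N(0,V_i)$ has characteristic function $(1+\sigma^2s^2)^{-1}$, so it is distributed as $\mathsf{Lap}(\sigma)$. Define
$$\sigma_j=2^{-j}\sigma,\qquad S_j=\{i:V_i\le\sigma_j^2\}.$$
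Choose $J=O(\log m)$ so that $S_J$ is empty with high probability. Let $\nu_j$ be the density of $\mathcal N(0,V_i)$ conditioned on $i\in S_j$.

We first apply Wilson's multishift coupler [Wil00] to $\nu_j$.

**Lemma 5.1 (Dithering).** *There is a random step function $\Psi$, with steps of length at least $\sigma_j/5$, such that $\Psi(x)-x\sim\nu_j$ for every $x$.*

*Proof.* The density $\nu=\nu_j$ is symmetric and unimodal. For $0<s<\nu(0)$, let $r(s)=\max\{z:\nu(z)\ge s\}$. Draw $s$ with density $\Delta(s)=r(s)+r(\nu(0)-s)$, and draw a uniformly shifted lattice of spacing $\Delta(s)$. Let $\Psi(x)$ be the lattice point in $x+(-r(\nu(0)-s),r(s)]$.

The density of $\Psi(x)-x$ at $z$ is the measure of $\{s:r(s)\ge|z|\}$, which is $\nu(z)$. Also $\Delta(s)\ge r(\nu(0)/2)$.

For some $\kappa$, the conditional density of $V_i$ on $[0,\sigma_j^2]$ lies in $[\kappa,\sqrt e\,\kappa]$. Hence $\nu(0)\ge\kappa\sigma_j\sqrt{2/\pi}$, while for $z\ne0$,
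$$|\nu'(z)|\le\sqrt e\,\kappa\int_0^\infty\frac{|z|e^{-z^2/2v}}{\sqrt{2\pi v^3}}\,dv=\sqrt e\,\kappa.$$
Therefore $r(\nu(0)/2)\ge\sigma_j/\sqrt{2\pi e}\ge\sigma_j/5$. ∎

The next algorithm runs from each timestamp of the smooth histogram. It combines exponential scaling, as in $L_2$ sampling [JW18], with counters that start upon detection [BGO14]. The oracle supplies the $V_i$ and an independent function $\Psi_{ij}$ from Lemma 5.1 for each pair $(i,j)$.

> **Algorithm 4: Laplace histogram**
>
> *On an update to item $i$:*
>
> 1. For each $0\le j<J$ with $i\in S_j$, insert $i$ into the CountSketch of level $j$. If its estimate is at least $2\sigma_j$, permanently *flag* $i$ at level $j$ and keep the first time this happened.
> 2. If $i$ has a flag, the *class* of the update is the least flagged level $j$. Increment a counter $c_{ij}$. If $\Psi_{ij}(c_{ij})$ changes, record the time and $c_{ij}$. Feed $0$ to $\mathsf{Sampler}$.
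> 3. Otherwise feed $V_i^{-1/2}e_i$, rounded, to $\mathsf{Sampler}$.
>
> *On a query with window $[w,t]$:*
>
> 4. Query $\mathsf{Sampler}$ with $(w,1)$ to get $z$.
> 5. Say that $i$ *settles at $j$* if $j$ is the least level at which $i$ was flagged before time $w$. In this case output $\sum_{h\le j}c_{ih}-\Psi_{ij}(c^-_{ij})$, where $c^-_{ij}$ is the value of $c_{ij}$ at time $w-1$.
> 6. If $i$ does not settle, output $\sum_hc_{ih}+\sqrt{V_i}\,z_i$.

The records from step 2 determine $\Psi_{ij}(c^-_{ij})$, although $c_{ij}^-$ is not stored. An instance that exceeds its space budget halts. Below we condition on a successful run of the histogram and analyze the instance at $t_0$, for which $\|F\|\le2B$.

**Lemma 5.2 (Space).** *For a suitable $q=O(B^2/\sigma^2+\log m)$, the following hold with high probability. Each level uses $O(q\log^2m)$ bits, and the input to $\mathsf{Sampler}$ has $\mathcal E=O(q\log^2m)$.*

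*Proof.* Let $Q_j=\sum_{i\in S_j}\min(F_i^2/\sigma_j^2,1)$. Since $\Pr[i\in S_j]\le\sigma_j^2/(2\sigma^2)$, this is a sum of independent $[0,1]$ variables with mean at most $2B^2/\sigma^2$. By a Chernoff bound, with high probability $Q_j\le q$ for all $j$.

Then at most $q$ items of $S_j$ have $F_i\ge\sigma_j$, and the rest have squared norm at most $q\sigma_j^2$. By Theorem 2.2, all estimates at level $j$ have error at most $\sigma_j$. This has two consequences:

- An item flagged at level $j$ has $F_i\ge\sigma_j$, so at most $q$ items are flagged there.
- Fewer than $3\sigma_j$ updates to an item $i\in S_j$ leave it unflagged at level $j$.

A flagged pair $(i,j)$ creates at most $1+5c_{ij}/\sigma_j$ records. For $j\ge1$, updates of class $j$ leave $i$ unflagged at level $j-1$, so $c_{ij}<6\sigma_j$. For $j=0$, the sum of $c_{i0}/\sigma$ over flagged items is at most $\|F\|^2/\sigma^2$. Thus each level has $O(q)$ records.

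Let $g_i$ count the updates to $i$ that reach step 3. If $i\notin S_0$, then $g_i^2/V_i\le F_i^2/\sigma^2$. If $i\in S_j\setminus S_{j+1}$, then $V_i>\sigma_j^2/4$ and $g_i\le\min(F_i,3\sigma_j)$. Therefore
$$\sum_i\frac{g_i^2}{V_i}\le\frac{\|F\|^2}{\sigma^2}+36\sum_{j<J}Q_j=O(q\log m),$$
and (1) gives the bound on $\mathcal E$. ∎

**Lemma 5.3 (Distribution).** *With $d=O(q\log^3m)$, the output of Algorithm 4 is within negligible distance of $f+\mathsf{Lap}(\sigma)^n$.*

*Proof.* Suppose $i$ settles at $j$. Every update to $i$ in the window has class at most $j$, and every update of class below $j$ lies in the window. So $f_i=\sum_{h\le j}c_{ih}-c^-_{ij}$. If $i$ does not settle, all its updates that have a class lie in the window, and its other updates in the window are fed to $\mathsf{Sampler}$.

For $0\le h\le J$, define a random vector $\xi^{(h)}$ as follows. Given $V$ and the CountSketch coins, its coordinates are independent. Coordinate $i$ has density $\nu_j$ if $i$ settles at some $j<h$, and it is $\mathcal N(0,V_i)$ otherwise. Here flags are defined without the space budget.

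Condition on values of $V$ and the coins that satisfy Lemma 5.2. By Lemmas 3.3 and 5.1 and the symmetry of $\nu_j$, the output is within negligible distance of $f+\xi^{(J)}$. The rounding in step 3 has negligible effect by Fact 2.1(2).

Since $\xi^{(0)}\sim\mathsf{Lap}(\sigma)^n$, it remains to show that $\xi^{(h)}$ and $\xi^{(h+1)}$ have the same unconditional distribution. Condition only on the coins, the set $S_h$, and the values $V_i$ for $i\notin S_h$. This determines $S_0,\dots,S_h$, and hence which items settle at each level up to $h$. The $V_i$ with $i\in S_h$ remain independent, each conditioned only on $V_i\le\sigma_h^2$.

In $\xi^{(h)}$, the coordinates that settle at $h$ therefore have density $\nu_h$. They are independent of each other and of all other coordinates. The same holds in $\xi^{(h+1)}$ by definition, and the other coordinates are generated identically in the two vectors. ∎

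*Proof of Theorem 1.3 for Laplace noise.* Lemma 5.3 gives the distribution. By Lemmas 3.3 and 5.2, a budget of $O(q\log^4m)$ bits for each of the $O(\log m)$ timestamps suffices. ∎

## 6 Lower Bounds

We use the following standard consequence of hypercontractivity [O'D14, Chapter 9].

**Lemma 6.1 (Level-two inequality).** *Let $q\ge2$, and let $\varphi:\{\pm1\}^W\to[0,2^q]$ have mean at most $1$. Then its degree-two part $h$ satisfies $\|h\|_2\le2q$, with norms taken under the uniform distribution.*

*Proof.* By the Hölder and Bonami inequalities,
$$\|h\|_2^2=\langle\varphi,h\rangle\le\|\varphi\|_{q/(q-1)}\|h\|_q\le2(q-1)\|h\|_2.\qquad∎$$

*Proof of Theorem 1.4.* Draw $X\in\{\pm1\}^W$ uniformly. Let $u_s=2s$ if $X_s=1$, and $u_s=2s-1$ otherwise. From the output $z$, define $Z_s=\mathrm{sign}(z_{2s}-\frac12)$.

For the true noisy histogram, the events $Z_s=X_s$ are independent of each other and of $X$. Each has probability $(1+\rho)/2$, where $\rho=\Pr[|\xi_1|<\frac12]=\Theta(1/\sigma)$. Choose $c_0$ so that $\rho^2W\ge400$.

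Let $E$ be the event $\langle X,Z\rangle\ge\rho W/2$. By Chebyshev's inequality, $E$ has probability at least $0.99$ for the true histogram. It therefore has probability at least $0.94$ for the algorithm.

(1) Let $Q$ be the distribution of $Z$ when the query is answered from a uniformly random memory state. Then
$$\Pr[Z=\zeta\mid X=x]\le2^SQ(\zeta)\quad\text{for all }x,\zeta.\tag{2}$$
Hoeffding's inequality over $X$ gives $0.94\le2^Se^{-\rho^2W/8}$.

(2) If $\delta=0$, take $\zeta=x$ in (2) and sum over $x$. This gives $(1+\rho)^W\le2^S$.

(3) Without an oracle, $X$ and $Z$ are independent given the final state $M$. Let $U=\{\zeta:\Pr[Z=\zeta]>2^{1-W}\}$. Since $Z$ is within distance $\delta$ of uniform, $\Pr[Z\in U]\le2\delta\le0.1$.

States of probability below $2^{-S-4}$ have total probability at most $1/16$. For any other state, the functions
$$x\mapsto2^W\Pr[X=x\mid M]\qquad\text{and}\qquad\zeta\mapsto2^W\Pr[Z=\zeta\mid M]\,\mathbf 1\{\zeta\notin U\}$$
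satisfy Lemma 6.1 with $q=S+5$. By conditional independence and Cauchy–Schwarz,
$$\mathbb E\left[\langle X,Z\rangle^2\mathbf 1_{Z\notin U}\mid M\right]\le W+2\sum_{i<j}\mathbb E[X_iX_j\mid M]\,\mathbb E[Z_iZ_j\mathbf 1_{Z\notin U}\mid M]\le W+8q^2.$$
Markov's inequality now gives
$$0.94\le\Pr[E]\le\frac1{16}+0.1+\frac{4(W+8q^2)}{\rho^2W^2}.$$
Hence $S+5\ge\rho W/7$. Since $\rho W\ge400$, we conclude that $S=\Omega(W/\sigma)$. ∎

## References

- [BBDS12] Blocki, Blum, Datta, Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
- [BGL+18] Braverman, Grigorescu, Lang, Woodruff, Zhou. Nearly optimal distinct elements and heavy hitters on sliding windows. arXiv:1805.00212.
- [BGMZ23] Blocki, Grigorescu, Mukherjee, Zhou. How to make your approximation algorithm private. RANDOM 2023.
- [BGO14] Braverman, Gelles, Ostrovsky. How to catch $L_2$-heavy-hitters on sliding windows. arXiv:1012.3130.
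- [BLMZ23] Blocki, Lee, Mukherjee, Zhou. Differentially private $L_2$-heavy hitters in the sliding window model. arXiv:2302.11081.
- [BO07] Braverman, Ostrovsky. Smooth histograms for sliding windows. FOCS 2007.
- [BSST02] Bennett, Shor, Smolin, Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. IEEE Trans. Inf. Theory, 2002.
- [CCF04] Charikar, Chen, Farach-Colton. Finding frequent items in data streams. Theor. Comput. Sci., 2004.
- [CSS11] Chan, Shi, Song. Private and continual release of statistics. ACM TISSEC, 2011.
- [Cuf13] Cuff. Distributed channel synthesis. IEEE Trans. Inf. Theory, 2013.
- [DGIM02] Datar, Gionis, Indyk, Motwani. Maintaining stream statistics over sliding windows. SIAM J. Comput., 2002.
- [DMNS06] Dwork, McSherry, Nissim, Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DNPR10] Dwork, Naor, Pitassi, Rothblum. Differential privacy under continual observation. STOC 2010.
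- [EMM+23] Epasto, Mao, Muñoz Medina, Mirrokni, Vassilvitskii, Zhong. Differentially private continual releases of streaming frequency moment estimations. arXiv:2301.05605.
- [EV02] Estan, Varghese. New directions in traffic measurement and accounting. SIGCOMM 2002.
- [FIM+06] Feigenbaum, Ishai, Malkin, Nissim, Strauss, Wright. Secure multiparty computation of approximations. ACM Trans. Algorithms, 2006.
- [FSW25] Feng, Swartworth, Woodruff. Tight bounds for heavy-hitters and moment estimation in the sliding window model. arXiv:2504.21175.
- [GTZ26] Gogate, Tomashevsky, Zhou. A simple black-box framework for differentially private continual release on data streams. arXiv:2611.39229.
- [HLLD24] Hegazy, Leluc, Li, Dieuleveut. Compression with exact error distribution for federated learning. arXiv:2310.20682.
- [Ind06] Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.
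- [IW06] Indyk, Woodruff. Polylogarithmic private approximations and efficient matching. TCC 2006.
- [JW18] Jayaram, Woodruff. Perfect $L_p$ sampling in a data stream. FOCS 2018.
- [LBP24] Lou, Bresler, Pananjady. Computationally efficient reductions between some statistical models. 2024.
- [LCÖL24] Liu, Chen, Özgür, Li. Universal exact compression of differentially private mechanisms. NeurIPS 2024.
- [Nis92] Nisan. Pseudorandom generators for space-bounded computation. Combinatorica, 1992.
- [O'D14] O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [PT22] Pagh, Thorup. Improved utility analysis of private CountSketch. NeurIPS 2022.
- [SZ06] Strauss, Zheng. Private approximate heavy hitters. arXiv:cs/0609166.
- [Wil00] Wilson. Layered multishift coupling for use in perfect sampling algorithms. Fields Inst. Commun., 2000.
- [Wyn75] Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

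## Appendix A: The Full Histogram Without an Oracle

We match Theorem 1.4(3) with a decoder for sample-and-hold counters [EV02].

**Theorem A.1.** *For $\sigma\ge1$ and $W$ given in advance, either noisy histogram can be sampled within negligible distance using $O((1+W/\sigma)\log^2m)$ bits and no oracle.*

*Proof.* Let $g_r$ be the noise density shifted by $r$, and let $p=\min(1,C\sqrt{\log m}/\sigma)$. Put
$$\kappa=\int\big((1-p)g_0-g_1\big)_+.$$
For Laplace noise $\kappa=0$, since $g_1\ge e^{-1/\sigma}g_0$. For Gaussian noise with $p<1$, the integrand vanishes unless $z<\frac12-p\sigma^2$, so $\kappa$ is negligible. If $p=1$, then $\kappa=0$.

Let $R$ be the distribution with density proportional to $(g_1-(1-p)g_0)_+$. This function has integral $p+\kappa$, so the mixture $(1-p)g_0+pR$ is within distance $\kappa$ of $g_1$.

Mark each update independently with probability $p$. For each marked update in the window, store its time, its item, and the number of later occurrences of that item. With high probability there are $O(pW+\log m)$ records at all times, and we halt otherwise.

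If item $i$ has no record, output a sample of $g_0$. Otherwise output the count in its earliest record plus a sample of $R$.

Ignoring halting, the coordinates are independent. Let $P_r$ be the output distribution of an item with $r$ occurrences in the window. Conditioning on whether the first occurrence is marked gives
$$P_r=(1-p)P_{r-1}+pR_{r-1},$$
where $R_{r-1}$ is $R$ shifted by $r-1$. Since $P_0=g_0$, induction shows that $P_r$ is within distance $r\kappa$ of $g_r$. Summing over items bounds the total distance by $W\kappa$. ∎
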